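# Case-control studies with prevalent cases under arbitrary incidence trends and covariate-dependent censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Prevalent cases can sharpen odds-ratio estimates from a case-control study, but only after adjustment for their having survived until sampling. Mandal, Qin and Pfeiffer showed that a two-step estimator based on follow-up of the cases is asymptotically normal if incidence is stationary, the date of diagnosis is independent of the covariates, and survival follows a Cox model. Here incidence may follow an unspecified trend, which may differ between finitely many subgroups. We give one estimator that is asymptotically normal in each of two situations: the Cox model holds and censoring depends arbitrarily on the covariates, or survival is arbitrary and censoring depends on the covariates only through the subgroup. It attains the efficiency bound of the model in which incidence, survival and censoring are all unspecified. We then find the exact local minimax risk when the hazard and the censoring distribution both depend on $d$ covariates, with Hölder smoothness $s_1$ and $s_2$. If $s_1+s_2>d/2$, the efficiency bound is attained. If $s_1+s_2<d/2$, follow-up beyond the period guaranteed to every case does not reduce this risk. Without such a period, discarding the prevalent cases is then minimax.

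## 1 Introduction

Case-control studies of rare diseases are often limited by the number of newly diagnosed, or incident, cases. Prevalent cases, who were diagnosed earlier and are alive at sampling, are an attractive supplement. However, they over-represent covariate values that favor survival [2].

Maziarz et al [9] corrected this bias with a parametric model for survival after diagnosis. Mandal et al [8] replaced it by a Cox model fitted to prospective follow-up of the cases. Their main theorem states that the resulting two-step estimator is root-$N$ asymptotically normal. It assumes proportional hazards, stationary incidence (an extension to parametric trends is indicated), and a date of diagnosis that is independent of the covariates. The last assumption is doubtful in their breast cancer example, whose covariates include categories of age at diagnosis and year of first employment. The theorem also does not guarantee that prevalent cases improve precision.

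In this paper we leave incidence unspecified and let its trend differ between subgroups. We replace the Cox model by a condition on the covariance between the hazard and the censoring distribution within small strata. The Cox model implies this condition, and so does covariate-independent censoring. Our estimator is efficient, and asymptotically never worse than logistic regression on incident cases and controls. We also show that some such condition is needed, by finding the smoothness threshold at which the value of follow-up drops and the exact risk on both sides of it.

Several ingredients have precedents. Chan and Wang [5] estimated the incident covariate distribution from a prevalent sample. Huang and Qin [6] and Wu et al [19] eliminated an unknown truncation distribution from hazard regression by pairwise comparisons. Wang et al [18] and Morenz et al [10] gave robust estimators of survival functionals from one truncated sample, under rate conditions on nuisance estimators. Averages of stratified Kaplan–Meier curves appear in Murray and Tsiatis [11], and Zeng [20] obtained double robustness by conditioning on working Cox scores. Reaching an efficiency bound with many moment conditions goes back to Chamberlain [4]. The threshold $d/2$, higher-order U-statistics and lower bounds from random signs come from work on missing data by Robins and colleagues [14, 15, 16]. There the threshold separates rates of convergence. Here the rate is root-$N$ on both sides and the constant changes.

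Section 2 introduces the model and Section 3 the estimator. Section 4 gives the threshold and Section 5 an example, before a discussion in Section 6. Proofs are in the Supplementary Material.

## 2 Models and information

### 2.1 Background: exponential tilting

We observe independent samples of $n_0$ controls, $n_1$ incident cases and $n_2$ prevalent cases, with $N=n_0+n_1+n_2$ and group indicators $I_0,I_1,I_2$. Let $P$ be the mixture of the three sampling distributions with weights $n_g/N$, and write $Pk=\int k\,dP$.

Under a logistic model for incidence, the distributions of the covariates $X$ in controls and incident cases satisfy $F_1(dx)=\exp(\alpha^*+x^T\beta)F_0(dx)$, with $F_0$ unspecified [13]. Put
$$\alpha=\alpha^*+\log\frac{n_1}{n_0},\quad \theta=\binom\alpha\beta,\quad \tilde x=\binom1x,\quad p(x)=p_\theta(x)=\frac{e^{\tilde x^T\theta}}{1+e^{\tilde x^T\theta}},\quad Q=\frac{n_1}NF_1 .$$

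### 2.2 Incidence trends and follow-up

The time $T$ from diagnosis to death has hazard $\lambda(t|x)$ and survival function $S(t|x)$. A prevalent case has backward time $A\in(0,\xi]$, the time from diagnosis to sampling. We set $A=0$ for incident cases.

The covariate space is divided into finitely many known subgroups of positive probability, possibly just one. Within a subgroup, the distribution of $(X,T)$ at diagnosis does not depend on the date of diagnosis. The rate of diagnoses may vary freely. Thus $P$ gives controls, incident cases and prevalent cases the measures
$$e^{-\tilde x^T\theta}Q(dx),\qquad Q(dx),\qquad S(a|x)\,H(da|x)\,Q(dx),\tag{1}$$
where $H(\cdot|x)$ is an unknown finite nonzero measure on $(0,\xi]$ that depends on $x$ only through its subgroup. The model of [8] is the special case $H(da|x)=e^{\nu-\alpha}da$, $\lambda(t|x)=\lambda_0(t)e^{x^T\gamma}$.

A case has a censoring time $C\in[A,\xi]$, independent of $T$ given $(X,A)$, with $K(t|x,a)=\Pr(C\ge t|X=x,A=a)$. We observe $Y=\min(T,C)$ and $\delta=1(T\le C)$. For controls set $A=Y=\delta=0$. Let $O$ denote the data on one subject, and define
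$$Z(t)=1(A<t\le Y),\qquad D(t)=\delta1(Y\le t),\qquad dM(t)=dD(t)-Z(t)\lambda(t|X)dt.$$
Let $\bar H$ be $H$ plus a unit mass at zero. The cases at risk at time $t$ have covariate measure $y(t|x)Q(dx)$, where
$$y=SW,\qquad W(t|x)=\int_{[0,t)}K(t|x,a)\,\bar H(da|x).\tag{2}$$

We assume throughout:

- **(C1)** $n_g/N\to\rho_g>0$, $X\in[0,1]^d$, and $F_0$ is not concentrated on a hyperplane.
- **(C2)** $\lambda(t|x)\le\lambda^+(t)$ for a function $\lambda^+$ integrable on $[0,\xi]$.
- **(C3)** $W$ is bounded away from zero on $(0,\xi]\times[0,1]^d$.

Covariates may be discrete or continuous. Condition (C3) allows heavy censoring. It holds if every case is followed for some fixed positive time and $H$ has a density bounded away from zero.

### 2.3 The information matrix

For a pair $f=(u,b)$ of functions $u(x)$ and $b(a,x)$, put
$$|b|_x^2=\int b(a,x)^2H(da|x),\qquad \|f\|^2=\int(u^2+|b|_x^2)\,dQ.$$
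Call $f$ *centered* if, in each subgroup, $b(a,\cdot)S(a|\cdot)$ has $Q$-integral zero for $H$-almost every $a$. The centered pairs of finite norm form a Hilbert space $\mathcal H$. Define
$$B(t,x)=\int_{[t,\xi]}b(a,x)S(a|x)H(da|x),\qquad q_f=B/y,$$
$$\zeta_f=(I_0+I_1)u(X)\{I_1-p(X)\}+I_2b(A,X)-I_1B(0,X),\qquad \psi_f=\zeta_f+\int_0^\xi q_f(t,X)\,dM(t).\tag{3}$$
The martingale isometry gives
$$\langle f,f'\rangle:=P(\psi_f\psi_{f'})=P\{\zeta_f\zeta_{f'}+\delta\,(q_fq_{f'})(Y,X)\}.\tag{4}$$
This inner product is equivalent to that of $\|\cdot\|$. For the upper bound, $|B|$ is at most a constant times $|b|_x$. For the lower bound, retain only the contributions of controls and prevalent cases to $P\zeta_f^2$.

By the Riesz theorem there is a unique $f^*\in\mathcal H^{d+1}$ with
$$\langle f^*,f\rangle=\Gamma(f):=\int u(1-p)\tilde x\,dQ\qquad\text{for all }f\in\mathcal H.\tag{5}$$
Let $\psi^*=\psi_{f^*}$, $\mathcal I=P(\psi^*\psi^{*T})$ and $\mathcal I_0=\int(1-p)\tilde x\tilde x^TdQ$, all computed with the limiting fractions $\rho_g$. Let $V$ and $V_0$ be the $\beta$-blocks of $\mathcal I^{-1}$ and $\mathcal I_0^{-1}$. The matrix $V_0$ is the asymptotic covariance of logistic regression on incident cases and controls [12].

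## 3 Two-step parameter estimation

Choose integers $r_N\to\infty$ and positive numbers $\kappa_N\to0$ with $2^{r_N}+\kappa_N^{-1}=N^{o(1)}$. A *box of level $r$* is one of the dyadic cubes of side $2^{-r}$ that partition $[0,1]^d$.

### 3.1 *Step 1.* Estimate survival within strata

Take disjoint strata $\mathcal X_j$, each contained in one subgroup and one box of level $r_N$. Stratum $j$ has $m_j$ incident cases, and $R_j(t)$ cases at risk at time $t$. For $x\in\mathcal X_j$, let
$$\hat S(t|x)=\hat S_j(t)=\prod_{s\le t}\Big\{1-\sum_{i:X_i\in\mathcal X_j}\frac{dD_i(s)}{R_j(s)}\Big\},\qquad 0/0=0.$$

### 3.2 *Step 2.* Estimate $\theta$ given $\hat S$

Write $x\sim x'$ if both points belong to the union of the strata and to the same subgroup. For a function $g(t,x)$, define
$$\hat b_g(t,x)=\frac1N\sum_{l:X_l\sim x}I_{1l}\,\hat S(t|X_l)\{g(t,x)-g(t,X_l)\},$$
$$\hat B_g(t,x)=\frac1N\sum_{i:X_i\sim x}I_{2i}1(A_i\ge t)\,\hat S(A_i|x)\{g(A_i,x)-g(A_i,X_i)\}.$$

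We use a dictionary of $N^{o(1)}$ functions. The functions $u$ are the components of $\tilde x$ and the indicators of boxes of level at most $r_N$. The functions $g$ are the indicators of products of such a box and a dyadic subinterval of $[0,\xi]$ of level at most $r_N$. Let $U(\theta)$ be the vector with entries
$$U_u(\theta)=\frac1N\sum_i(I_{0i}+I_{1i})u(X_i)\{I_{1i}-p_\theta(X_i)\},\qquad U_g=\frac1N\sum_iI_{2i}\hat b_g(A_i,X_i).\tag{6}$$
The statistic $U_g$ compares each prevalent case with the incident cases, weighted by their probability of surviving to that case's backward time. Neither $H$ nor $K$ is estimated.

Let $\tilde\theta$ be the logistic regression estimate from incident cases and controls. Let $\hat\zeta_i$ be the vector whose $u$-entries are the summands of $U_u(\tilde\theta)$ and whose $g$-entries are $I_{2i}\hat b_g(A_i,X_i)-I_{1i}\hat B_g(0,X_i)$. For a death in stratum $j$, let $\hat q_i$ have $u$-entries zero and $g$-entries $\hat B_g(Y_i,X_i)m_j/R_j(Y_i)$. For all other subjects, $\hat q_i=0$. Set
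$$\hat\Omega=\frac1N\sum_i(\hat\zeta_i\hat\zeta_i^T+\hat q_i\hat q_i^T),\qquad \hat\Gamma=-\frac{\partial U(\tilde\theta)}{\partial\theta^T},\qquad \hat w=(\hat\Omega+\kappa_N\mathrm{Id})^{-1}\hat\Gamma,$$
$$\hat{\mathcal I}=\hat w^T\hat\Gamma,\qquad \hat\theta=\tilde\theta+\hat{\mathcal I}^{-1}\hat w^TU(\tilde\theta).\tag{7}$$

### 3.3 Asymptotic properties

Let $Q_j=Q(\mathcal X_j)$. Let $\mathrm{Cov}_{j,t}$ denote covariance under the distribution proportional to $S(t|x)Q(dx)$ on $\mathcal X_j$. With $\bar H$ taken for the subgroup of stratum $j$, define
$$\Delta_j=\int_0^\xi\int_{[0,t)}\big|\mathrm{Cov}_{j,t}\{\lambda(t|X),K(t|X,a)\}\big|\,\bar H(da)\,dt.$$
We require of the strata:

- **(S1)** $\min_jQ_j\ge N^{\epsilon_0-1}$ for some $\epsilon_0>0$, and the $Q$-mass outside the strata tends to zero.
- **(S2)** $\sum_jQ_j\Delta_j^2=o(1/N)$.

*Theorem 1:* Assume (C1)–(C3), and let the strata be non-random and satisfy (S1) and (S2).

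(a) $\hat{\mathcal I}\to\mathcal I$ in probability, and
$$N^{1/2}(\hat\theta-\theta)=\mathcal I^{-1}N^{-1/2}\sum_i\{\psi^*(O_i)-E\psi^*(O_i)\}+o_p(1).\tag{8}$$
The limit is normal with mean zero and covariance $\mathcal I^{-1}-(\rho_0^{-1}+\rho_1^{-1})\mathbf e\mathbf e^T$, where $\mathbf e$ is the first unit vector. In particular, $N^{1/2}(\hat\beta-\beta)\to N(0,V)$ in distribution.

(b) $\hat\beta$ is regular, and $V$ is the semi-parametric efficiency bound when $F_0$, $H$ and $\lambda$ are unspecified, whether or not $K$ is known.

(c) $V_0-V$ is positive semi-definite, and it is positive definite if there is one subgroup. If $X$ includes the indicators of all subgroups but one, then $c^TVc<c^TV_0c$ for every $c\ne0$ whose entries for these indicators are zero.

One choice of strata serves two quite different situations. Split each of the three samples into halves. From the first half compute a vector $\hat\gamma$, for example the Cox partial likelihood estimate. Cut each intersection of a subgroup and a box of level $r_N$ into pieces, according to the integer part of $N^{1/2}x^T\hat\gamma/(1+|\hat\gamma|)$. Keep the pieces that contain at least $N^{1/4}$ incident cases of the first half, and use them as strata in (7) for the second half. Exchange the halves and average the two results.

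*Corollary:* Under (C1)–(C3), the conclusions of Theorem 1 hold for this estimator if at least one of the following is true.

(i) $K(t|x,a)$ depends on $x$ only through its subgroup.

(ii) $\lambda(t|x)=\lambda_1(t,x^T\gamma)$, where $\lambda_1(t,\cdot)$ has a Lipschitz constant that is integrable in $t$, and $\hat\gamma-\gamma=O_p(N^{-1/2})$.

No smoothness is required of $\lambda$ in (i) or of $K$ in (ii), and $d$ is arbitrary. Case (i) covers follow-up to a common closing date. Case (ii) contains the Cox model of [8], since the partial likelihood estimate is root-$N$ consistent when its information is nonsingular [1].

## 4 Smoothness and the value of follow-up

We now let both $\lambda$ and $K$ depend on all covariates. Suppose that every case is guaranteed a known follow-up time $\tau\ge0$, so that $C\ge\min(A+\tau,\xi)$. *Shortening* the data means replacing $C$ by $\min(A+\tau,\xi)$. For $\tau>0$, assume that (C3) also holds for the shortened data, and let $V_\tau$ be their matrix $V$. For $\tau=0$, $V_\tau$ is the logistic regression covariance $V_0$.

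Fix a distribution satisfying (C1)–(C3), with one subgroup. Assume that $\lambda$ is bounded away from zero, that $F_0$ has a density on $[0,1]^d$ bounded away from zero and infinity, and that
$$\sup_t\|\lambda(t|\cdot)\|_{s_1}<L_0,\qquad \sup_{t,a}\|K(t|\cdot,a)\|_{s_2}<L_0.\tag{9}$$
Here $\|\cdot\|_s$ is the Hölder norm of order $s>0$.

Let $\mathcal P_\eta$ consist of the distributions that satisfy (9), guarantee follow-up $\tau$, and are within $\eta$ of the fixed one. The last requirement means that $\beta$, $\lambda$, $K$ and the log-densities of $F_0$ and of the normalized $H$ all differ by at most $\eta$, uniformly. For a vector $c$ and a loss $\mathcal L(z)=\min(z^2,z_0)$ with $z_0>0$, define
$$\mathcal R_N(\eta)=\inf_{\hat\beta}\ \sup_{\mathcal P_\eta}\ E\,\mathcal L\{N^{1/2}c^T(\hat\beta-\beta)\},$$
where the infimum is over all estimators.

*Theorem 2:* As $\eta\downarrow0$, both $\liminf_N\mathcal R_N(\eta)$ and $\limsup_N\mathcal R_N(\eta)$ converge to $\int\mathcal L\,dN(0,\sigma^2)$, where
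$$\sigma^2=\begin{cases}c^TVc&\text{if }s_1+s_2>d/2,\\ c^TV_\tau c&\text{if }s_1+s_2<d/2.\end{cases}$$

For $\tau=0$, prevalent cases therefore deliver either the full gain of Theorem 1(c) or none. The proof shows that the second conclusion persists when incidence is known to be stationary.

## 5 An example

Suppose that there is one subgroup, $\beta=0$, survival does not depend on $X$, and nobody is censored before $\xi$. Put $W(t)=1+H\{(0,t)\}$ for all $t>0$. Section S1 shows that
$$V=\mathrm{Var}(X)^{-1}\Big[\frac1{\rho_0}+\frac{E\{1/W(T)\}}{\rho_1}\Big],\tag{10}$$
with $T$ distributed as in incident cases. The two case groups together are thus worth $n_1/E\{1/W(T)\}$ incident cases.

For exponential survival, constant incidence, $n_1=n_2$ and large $\xi$, the expectation is close to $\int_0^\infty e^{-t}(1+t)^{-1}dt=0.596$. Adding 500 prevalent cases to 500 incident cases is then asymptotically worth about 338 further incident cases.

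## 6 Discussion

We have shown that prevalent cases can be used efficiently without stationarity, provided that the hazard and the censoring distribution are nearly uncorrelated within small strata. When censoring may depend irregularly on the covariates and no survival model is trusted, Theorem 2 favors designs with a guaranteed follow-up period.

The results have limits. They require incident cases, bounded covariates, and survival that does not depend on the date of diagnosis given $X$. The parameter $\nu$ of [8] is absorbed into $H$ and is not estimated. If the Cox model and stationarity both hold, estimators that rely on them can have variance below $V$.

Theorem 2 leaves the boundary $s_1+s_2=d/2$ open, and its upper bound above the threshold uses a modification of (7) that is of theoretical interest only. We have not studied finite-sample performance.

# Supplementary Material

We write $\lesssim$ for inequality up to a constant, and $O_*(a_N)$ for a term that is $O_p(a_NN^{-\epsilon})$ for some $\epsilon>0$. Multiplication by $N^{o(1)}$ preserves $O_*$.

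## S1 The information bound

Consider the paths $\theta+\varepsilon\dot\theta$, $(1+\varepsilon\dot Q)Q$, $(1+\varepsilon\dot H)H$ and $\lambda+\varepsilon\dot\lambda$. Here $\dot Q$, $\dot H$ and $\dot\lambda/\lambda$ are bounded, and $\dot H$ depends on $x$ only through the subgroup. The logarithmic derivative of the unnormalized density of $O$ is
$$\dot\ell=\dot Q(X)-I_0\tilde X^T\dot\theta+I_2\dot H(A,X)+\Xi,\qquad \Xi=\int_0^\xi\frac{\dot\lambda}{\lambda}\,dM-\int_0^A\dot\lambda(t,X)\,dt.\tag{11}$$
Normalizing each sample subtracts the group means from $\dot\ell$ and leaves $\beta$ unchanged.

*Lemma 1:* Let $\varphi$ be the $\beta$-part of $\mathcal I^{-1}\psi^*$. Then $\varphi$ has mean zero in each group, $P(\varphi\dot\ell)=\dot\beta$, and the components of $\varphi$ lie in the $L_2(P)$-closure of the functions (11). Consequently,
$$c^TVc=\sup\,(c^T\dot\beta)^2/P\dot\ell^2.\tag{12}$$

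*Proof:* All functions (11) lie in the closed subspace of functions $\zeta+\int q(t,X)dM$, where $\zeta=I_0\zeta_0(X)+I_1\zeta_1(X)+I_2b(A,X)$. We determine which of these are orthogonal to every $\dot\ell$ with $\dot\theta=0$.

- Orthogonality to the directions $\dot H$ says that $b$ is centered.
- The inner product with $\Xi$ is $\iint\dot\lambda\,(qy-B)\,dt\,dQ$. It vanishes for all $\dot\lambda$ exactly when $q=B/y$ almost everywhere for $\lambda\,dt\,dQ$.
- Orthogonality to the directions $\dot Q$ says that $\zeta_0(1-p)/p+\zeta_1+B(0,\cdot)=0$. With $u=-\zeta_0/p$, this reads $\zeta_1=u(1-p)-B(0,\cdot)$.

The orthogonal complement is therefore $\{\psi_f:f\in\mathcal H\}$. Since $P(-I_0\tilde X\psi_f)=\Gamma(f)$, equation (5) says that $\psi^*$ is the projection of $-I_0\tilde X$ on this complement. Hence $\psi^*$ lies in the closure of the functions (11), and $P(\psi^*\dot\ell)=\mathcal I\dot\theta$.

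Taking $\dot\ell=-I_0$, $I_2$ and $1$ gives
$$P(I_1\mathcal I^{-1}\psi^*)=-P(I_0\mathcal I^{-1}\psi^*)=\mathbf e,\qquad P(I_2\psi^*)=0.\tag{13}$$
Thus $\varphi$ has mean zero in each group. The Cauchy–Schwarz inequality gives (12). ∎

*Proof of Theorem 1(b), given (a):* The mean of $\varphi$ in each group remains zero when $K$ is changed, so $\varphi$ is orthogonal to the scores for $K$. By Lemma 1, $\varphi$ is the canonical gradient of $\beta$ in the three-sample model, with $K$ known or unknown. By the convolution theorem [17, Theorem 3.11.2], the limit law of any regular estimator is $N(0,V)$ convolved with another law. Expansion (8) and Le Cam's third lemma show that $\hat\beta$ is regular. ∎

*Proof of Theorem 1(c):* The space $\mathcal H$ is the sum of the pairs $(u,0)$ and the pairs $(B(0,\cdot),b)$. For the latter, $\zeta_f=-p(X)B(0,X)$ on both controls and incident cases. The two subspaces are therefore orthogonal for (4).

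Now $v^T\mathcal Iv=\sup_f\{v^T\Gamma(f)\}^2/\langle f,f\rangle$ splits over these subspaces, and the first contributes $v^T\mathcal I_0v$. So $\mathcal I=\mathcal I_0+\mathcal J$ with $\mathcal J$ positive semi-definite. On the second subspace, $v^T\Gamma(f)=P\{I_2b(1-p)\tilde X^Tv\}$. Thus $v^T\mathcal Jv=0$ only if $(1-p)\tilde x^Tv$ is almost everywhere constant on each subgroup.

With $\tilde c=(0,c^T)^T$,
$$c^TVc=\max_v\,(2v^T\tilde c-v^T\mathcal I_0v-v^T\mathcal Jv)\le c^TV_0c.$$
Equality forces $v^T\mathcal Jv=0$ for $v=\mathcal I_0^{-1}\tilde c$. Under the stated conditions, the equations $\mathcal I_0v=\tilde c$ show that $(1-p)\tilde x^Tv$ integrates to zero over each subgroup. Being constant there, it vanishes. By (C1), $v=0$, and so $c=0$. ∎

*Proof of (10):* Put
$$\varphi'=\mathrm{Var}(X)^{-1}(X-EX)\Big\{\frac{I_1+I_2}{\rho_1W(T)}-\frac{I_0}{\rho_0}\Big\}.$$
Among cases, $(X,T)$ has the measure $Q(dx)W(t)\{-dS(t)\}$, and $X$ is independent of $(A,T)$. Also, $\Xi$ is the score of $\min(T,\xi)$ given $X$ in incident cases. It follows that $P(\varphi'\dot\ell)=\dot\beta$.

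Each component of $\varphi'$ is itself of the form (11). To see this, tilt $F_0$ by a linear function of $x$, and tilt the incident law of $(X,T)$ by a linear function of $x$ divided by $W(t)$. Hence $\varphi'=\varphi$, and its covariance is (10). ∎

## S2 Asymptotic distribution of $\hat\theta$

For use in Theorem 2, we allow the distribution to depend on $N$. We require that $\theta$, $\lambda$, $K$ and the log-densities of $Q$ and $H$ converge uniformly to limits satisfying (C1)–(C3). This also covers the dependence on $n_g/N$.

The symbols $f^*$ and $\mathcal I$ refer to the limit, and other symbols to the current distribution. The form (4) and the functional $\Gamma$ converge in operator norm. A centered pair $f$ is within $o(1)\|f\|$ of a pair centered under the limit. Therefore, uniformly over centered $f$,
$$\Gamma(f)=\langle f^*,f\rangle+o(1)\|f\|.\tag{14}$$

### S2.1 Quantities defined on strata

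Let $S_j$ and $y_j$ be the $Q$-averages of $S$ and $y$ over $\mathcal X_j$. Write $\bar S$ and $\bar y$ for the corresponding step functions of $x$. Define
$$\lambda_j(t)=\frac{\int_{\mathcal X_j}\lambda S\,dQ}{\int_{\mathcal X_j}S\,dQ},\qquad \lambda_j(t|a)=\frac{\int_{\mathcal X_j}\lambda S\,K(t|\cdot,a)\,dQ}{\int_{\mathcal X_j}S\,K(t|\cdot,a)\,dQ}.$$
The first is the hazard of $S_j$. The second is the death rate of a case at risk of whom only the stratum and backward time are known.

We use the filtration that reveals all groups, strata and backward times at time zero, and then the follow-up histories. In it, the processes $d\bar M_i=dD_i-Z_i\lambda_j(t|A_i)dt$, for $i$ in stratum $j$, are orthogonal martingales. Put
$$\hat\Delta_j=\frac1{NQ_j}\sum_{i\in j}\int_0^\xi Z_i(t)\,|\lambda_j(t|A_i)-\lambda_j(t)|\,dt.$$
Since $\int_{\mathcal X_j}(\lambda-\lambda_j)SK\,dQ=Q_jS_j\mathrm{Cov}_{j,t}(\lambda,K)$, we have $E\hat\Delta_j\le\Delta_j$.

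For $g$ in the span of the dictionary, let
$$b_g(t,x)=\int_{x'\sim x}\{g(t,x)-g(t,x')\}S(t|x')\,Q(dx').$$
This function is centered, constant in $x$ on each stratum, and zero outside the strata. A coefficient vector $w$ defines linear combinations $u$ and $g$ of the dictionary, and hence a centered pair $f_w=(u,b_g)$.

Define $\bar B,\bar q_f,\bar\zeta_f,\bar\psi_f$ as in (3), with $\bar S,\bar y,\bar M$ replacing $S,y,M$, and with $\bar B=\bar q_f=0$ outside the strata. Then $P\bar\psi_{f_w}=0$. Let $\langle\cdot,\cdot\rangle_N$ be the right side of (4) computed with $\bar\zeta$ and $\bar q$. Define matrices $\Omega_N$ and $\Gamma_N$ by
$$w^T\Omega_Nw'=\langle f_w,f_{w'}\rangle_N,\qquad \Gamma_N^Tw=\Gamma(f_w).$$

For any fixed bounded function $k(x)$, its stratum averages $\bar k$ satisfy
$$\int_{\cup\mathcal X_j}|\bar k-k|\,dQ\to0,\tag{15}$$
uniformly over the choice of strata. This is clear for continuous $k$. The general case follows because continuous functions are dense in $L_1$ and averaging is a contraction.

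### S2.2 Expansion of the estimating functions

*Lemma 2:* If (S1) holds and $\sum_jQ_j\Delta_j=O_*(1)$, then $\hat\Omega-\Omega_N=O_*(1)$ and $\hat\Gamma-\Gamma_N=O_*(1)$.

*Proof:* Let $\tilde B_g$ be $\hat B_g$ with $\bar S$ replacing $\hat S$. By (1), its mean is $\bar B_g$.

The summands of $R_j(t)$ and $\tilde B_g(t,x)$ are bounded differences of monotone functions of $t$. Cover each family by $O(N^{\epsilon_0/4})$ brackets, apply Bernstein's inequality, and sum over brackets, strata and dictionary functions. With probability tending to one, every stratum has $\lesssim NQ_j$ cases and, uniformly in $j,t,g$,
$$\Big|\frac{m_j}{NQ_j}-1\Big|+\Big|\frac{R_j(t)}{NQ_j}-y_j(t)\Big|+|\tilde B_g-\bar B_g|\lesssim N^{-\epsilon_0/4}.\tag{16}$$
We work on this event, on which $R_j\gtrsim NQ_j$. In martingale integrals we insert the predictable indicator of this last inequality.

Duhamel's equation [1, Section II.6] gives
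$$\hat S_j(t)-S_j(t)=-S_j(t)\int_0^t\frac{\hat S_j(s-)}{S_j(s)R_j(s)}\sum_{i\in j}\big[d\bar M_i+Z_i\{\lambda_j(s|A_i)-\lambda_j(s)\}ds\big].\tag{17}$$
By Doob's inequality, the supremum of the martingale part has second moment $\lesssim1/(NQ_j)$. The other part is $\lesssim\hat\Delta_j\lesssim1$. Hence
$$\sum_jQ_j\sup_t|\hat S_j-S_j|^2=O_p\Big(N^{-\epsilon_0}+\sum_jQ_j\Delta_j\Big)=O_*(1).\tag{18}$$

By (16) and (18), $\hat b_g-b_g=O_*(1)$ uniformly. On stratum $j$, $|\hat B_g-\bar B_g|\le\sup_t|\hat S_j-S_j|+O_*(1)$. Also $\tilde\theta-\theta=O_p(N^{-1/2})$, and all entries of $\hat\zeta_i$ and $\hat q_i$ are bounded. Replacing the estimated functions by their targets therefore changes $\hat\Omega$ and $\hat\Gamma$ by $O_*(1)$. Chebyshev's inequality, applied to the $N^{o(1)}$ entries, completes the proof. ∎

*Lemma 3:* Under (S1) and (S2), $|U(\theta)|=O_p(N^{-1/2+o(1)})$. If $w$ is non-random, $|w|\le N^{o(1)}$ and $\|f_w\|\lesssim1$, then
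$$w^TU(\theta)=N^{-1}\sum_i\bar\psi_{f_w}(O_i)+o_p(N^{-1/2}).$$

*Proof:* The entries $U_u$ already have this form. If $\hat S$ is replaced by $\bar S$, then $U_g$ becomes a two-sample U-statistic with bounded kernel and mean zero. By Hoeffding's decomposition it equals
$$N^{-1}\sum_i\{I_{2i}b_g(A_i,X_i)-I_{1i}\bar B_g(0,X_i)\}$$
plus a term with second moment $O(N^{-2})$. By (17), the rest of $U_g$ is
$$\frac1N\sum_j\int_0^\xi\tilde B_g(s,\mathcal X_j)\frac{m_j\hat S_j(s-)}{S_j(s)R_j(s)}\sum_{i\in j}\big[d\bar M_i+Z_i\{\lambda_j(s|A_i)-\lambda_j(s)\}ds\big].\tag{19}$$
The integrand is predictable, because $\tilde B_g$ is known at time zero.

In the martingale part of (19), replace the integrand by $\bar B_g/y_j$. By (16) and (18), the errors are martingales whose predictable variations, summed over $g$, are $O_*(1/N)$. By Lenglart's inequality [1, Section II.5], the errors are jointly $O_*(N^{-1/2})$.

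The remaining part of (19) is linear in $g$ and is $\lesssim\sum_jQ_j\hat\Delta_j\sup_s|\tilde B_g(s,\mathcal X_j)|$. This is $o_p(N^{-1/2})$ uniformly over the dictionary, which gives the first claim. For the combination $g$ defined by $w$, (16) bounds it by a constant times
$$\sum_jQ_j\hat\Delta_j(|b_g|_{\mathcal X_j}+1).$$
By the Cauchy–Schwarz inequality, the mean of this sum is $\lesssim(\|f_w\|+1)(\sum_jQ_j\Delta_j^2)^{1/2}=o(N^{-1/2})$. ∎

### S2.3 Convergence of the weights

*Lemma 4:* Let $w_N=(\Omega_N+\kappa_N\mathrm{Id})^{-1}\Gamma_N$ and $f_N=f_{w_N}$. Under (S1), $\|f_N-f^*\|\to0$, column by column.

*Proof:* Fix one column. As in Section 2.3, $\langle f,f\rangle_N\gtrsim\|f\|^2$. Since $\langle f_N,f_N\rangle_N\le\Gamma(f_N)\lesssim\|f_N\|$, the sequence $\|f_N\|$ is bounded.

On the strata put
$$\eta_N(x)=\sup_t|\bar S-S|(t|x)+\int_0^\xi|\bar y-y|(t|x)\lambda^+(t)dt,$$
and put $\eta_N=0$ elsewhere. This function is bounded. It tends to zero in measure, by (15) and the equicontinuity of $S$ in $t$. For pairs of the form $f_w$,
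$$|\langle f,f'\rangle_N-\langle f,f'\rangle|\lesssim\int\eta_N\,(|u|+|b|_x)(|u'|+|b'|_x)\,dQ.\tag{20}$$

The dictionaries are nested. Fix a coefficient vector $w^\circ$ with finitely many nonzero entries. The pairs $f_{w^\circ}$ are uniformly bounded and converge in norm to a pair $f^\circ$, computed under the limit distribution with no points excluded.

Such pairs $f^\circ$ are dense in the limiting space $\mathcal H$. Indeed, dyadic step functions are dense in $L_2$, and the limiting map $g\mapsto b_g$ is bounded. It is also onto the centered functions: take $g$ to be $b$ divided by the integral of $S(t|\cdot)$ over the subgroup.

Put $e_N=f_N-f_{w^\circ}$. The equation defining $w_N$, with (14) and (20), gives
$$\begin{aligned}\|e_N\|^2\lesssim\langle e_N,e_N\rangle_N&=\Gamma(e_N)-\langle f_{w^\circ},e_N\rangle_N-\kappa_Nw_N^T(w_N-w^\circ)\\&\le\langle f^*-f^\circ,e_N\rangle+o(1)+\kappa_N|w^\circ|^2/4.\end{aligned}$$
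Thus $\limsup\|f_N-f^*\|\lesssim\|f^*-f^\circ\|$, which can be made arbitrarily small. ∎

### S2.4 Proofs of Theorem 1(a) and the Corollary

*Proof of Theorem 1(a):* The matrices $\hat\Omega$ and $\Omega_N$ are positive semi-definite, and $\kappa_N^{-1}=N^{o(1)}$. So $|w_N|\le N^{o(1)}$, and Lemma 2 gives $\hat w-w_N=O_*(1)$. By Lemma 4 and (5), $\hat{\mathcal I}\to\mathcal I$ in probability. A Taylor expansion of (7), followed by Lemma 3, yields
$$\hat{\mathcal I}(\hat\theta-\theta)=\hat w^TU(\theta)+O_p(N^{-1+o(1)})=N^{-1}\sum_i\bar\psi_{f_N}(O_i)+o_p(N^{-1/2}).\tag{21}$$

Write $f_N=(u_N,b_N)$. The difference $|\bar\psi_{f_N}-\psi_{f_N}|$ is zero outside the strata. On stratum $j$ it is at most a constant times
$$|b_N|_X\Big\{\eta_N(X)+\delta|\bar y-y|(Y|X)+\int_0^\xi Z(t)|\lambda_j(t|A)-\lambda(t|X)|dt\Big\}.$$
The factor in braces is bounded, and its mean tends to zero. For its last term, insert $\lambda_j(t)$ and use $\sum_jQ_j\Delta_j\to0$ together with (15) for $\lambda S$ and $S$. By Lemma 4, $|b_N|_X^2$ is uniformly integrable. Hence $P|\bar\psi_{f_N}-\psi_{f^*}|^2\to0$.

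Since $P\bar\psi_{f_N}=0$, (21) gives (8) with $\psi_{f^*}$ evaluated under the current distribution. If only $n_g/N$ varies, this function converges to $\psi^*$ in $L_2$.

Finally, $|\psi_{f^*}|\lesssim|u^*(X)|+I_2|b^*(A,X)|+|b^*|_X$, which is a fixed square-integrable function. Lindeberg's theorem therefore applies. Subtracting the contribution of the group means (13) from $\mathcal I^{-1}$ gives the stated covariance. ∎

*Proof of the Corollary:* There are at most $N^{1/2+o(1)}$ pieces, and they belong to a fixed Vapnik–Chervonenkis class. For such a class, with probability tending to one, the observed and expected counts of every set are each at most twice the other plus $O(\log N)$ [3, Theorem 5.1]. So the retained pieces have mass $\gtrsim N^{-3/4}$, and the discarded ones have total mass at most $N^{-1/4+o(1)}$. This gives (S1).

In case (i), every $\Delta_j$ is zero. In case (ii), $x^T\gamma$ varies by $O_p(N^{-1/2})$ on each stratum, uniformly. Enlarge $\lambda^+$ to dominate the Lipschitz constant, and let $\bar K$ denote the stratum average of $K$. Then
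$$N\sum_jQ_j\Delta_j^2\le O_p(1)\int_0^\xi\lambda^+(t)\int_{\cup\mathcal X_j}\int|K-\bar K|(t|x,a)\,\bar H(da|x)\,Q(dx)\,dt.$$
The right side is $o_p(1)$ by (15) and dominated convergence.

Condition on the half that defines the strata. Every subsequence has a further subsequence along which (S1) and (S2) hold almost surely. Theorem 1 therefore gives (8) for each half, and averaging gives (8) for the whole sample. ∎

## S3 Proof of Theorem 2

### S3.1 Upper bounds

Since $\mathcal L$ is bounded and continuous, it suffices to obtain the stated normal limit along every sequence of distributions in $\mathcal P_{\eta_N}$ with $\eta_N\to0$. Section S2 covers such sequences.

Let $s_1+s_2<d/2$. If $\tau=0$, use logistic regression. If $\tau>0$, apply (7) to the shortened data, with the boxes of level $r_N$ as strata. Then all $\Delta_j$ vanish.

Let $s_1+s_2>d/2$. Take as strata the dyadic cubes of side $h$, with centers $x_j$, where for some $\epsilon>0$
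$$Nh^d\ge N^{\epsilon},\qquad h^{s_1+s_2}\le N^{-1/2-\epsilon}.$$
Lemmas 2 and 4 apply, because $\Delta_j\lesssim h^{\min(s_1,1)}$. We construct statistics $U_g^\circ$ such that, uniformly over the dictionary and for some $\epsilon'>0$,
$$E\Big\{U^\circ_g-N^{-1}\sum_i\psi_{(0,b_g)}(O_i)\Big\}^2\lesssim N^{-1-\epsilon'}.\tag{22}$$
Using $U_g^\circ$ in place of $U_g$ in (7) then gives (21) with $\psi_{f_N}$ in place of $\bar\psi_{f_N}$, and hence the limit $N(0,V)$.

*A local polynomial product-limit functional.* On cube $j$, let $\phi(x)$ be the vector of monomials in $(x-x_j)/h$ of degree at most $\max(s_1,s_2)$, with first entry one. Set $\phi=0$ off the cube. Define the following linear functions of $P$:
$$\mathbf m_0=h^{-d}P(I_1\phi),\qquad \mathbf R(t)=h^{-d}P\{Z(t)\phi\phi^T\},\qquad \mathbf D(dt)=h^{-d}P\{dD(t)\phi\phi^T\}.$$
Let $\mathcal G_j(t)$ be the first entry of
$$\mathbf m_t=\sum_{l\ge0}(-1)^l\int_{0<t_1<\dots<t_l\le t}\mathbf D(dt_l)\mathbf R(t_l)^{-1}\cdots\mathbf D(dt_1)\mathbf R(t_1)^{-1}\mathbf m_0,\tag{23}$$
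which solves $d\mathbf m=-\mathbf D(dt)\mathbf R^{-1}\mathbf m$. Put
$$\mathcal U_g(P)=P\Big[I_2\sum_jh^d\mathcal G_j(A)\{g(A,X)-g(A,x_j)\}\Big].$$

*Its value.* Let $\Pi_s$ be the projection on the span of $\phi$ for the inner product $(k,k')_s=h^{-d}\int_{\mathcal X_j}kk'\,y(s|\cdot)\,dQ$. The eigenvalues of $\mathbf R(s)$ are bounded away from zero and infinity. So $\Pi_s$ is bounded in the supremum norm, and it approximates a function of Hölder order $s_i$ within $O(h^{s_i})$.

Fix $t$, and use a subscript $s$ for the time argument. Let the polynomials $v_s$ solve $\partial_sv_s=\Pi_s(\lambda_sv_s)$ with $v_t=1$. This is the adjoint of the equation for $\mathbf m$, so $\mathcal G_j(t)=h^{-d}\int_{\mathcal X_j}v_0\,dQ$.

The function $v_s^\circ=S_t/S_s$ solves the same equation without $\Pi_s$, and $\lambda_sv_s^\circ$ has bounded Hölder norm of order $s_1$. Gronwall's inequality gives $v_s-v_s^\circ=O(h^{s_1})$. Consequently $(1-\Pi_s)(\lambda_sv_s)=O(h^{s_1})$. Integrating $\partial_s(S_sv_s)$ and using $S=y/W$,
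$$\mathcal G_j(t)-h^{-d}Q_jS_j(t)=\int_0^t\big((1-\Pi_s)(\lambda_sv_s),\,(1-\Pi_s)W_s^{-1}\big)_s\,ds=O(h^{s_1+s_2}).$$
Here $W_s^{-1}$ has bounded Hölder norm of order $s_2$, by (2), (9) and (C3). Since $P(I_2b_g)=0$, we obtain $\mathcal U_g(P)=O(h^{s_1+s_2})$.

*Its first derivative.* Put $\omega_s=\phi^T\mathbf R(s)^{-1}\mathbf m_s$. The vector $h^{-d}\int\phi S_s\,dQ=(\phi,W_s^{-1})_s$ starts at $\mathbf m_0$ and solves the equation for $\mathbf m$ up to an error $O(h^{s_2})$. Gronwall's inequality gives $\omega_s=W_s^{-1}+O(h^{s_2})$.

Differentiate (23) termwise in the direction of a point mass at an observation $O$ in cube $j$. The derivative of $h^d\mathcal G_j(t)$ is
$$\begin{aligned}&I_1v_0(X)-\int_0^t\omega_s(X)\{v_s(X)\,dD(s)-Z(s)\Pi_s(\lambda_sv_s)(X)\,ds\}\\&\qquad=S(t|X)\Big\{I_1-\int_0^t\frac{dM}y\Big\}+O(h^{\min(s_1,s_2)}).\end{aligned}$$
By (1), the derivative of $\mathcal U_g$ is therefore $\psi_{(0,b_g)}(O)+O(h^{\min(s_1,s_2)})$.

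*Unbiased estimation.* We approximate the inverse matrix by a polynomial, a device also used in [7]. Let $L=\lceil\log^3N\rceil$. In (23), keep the terms with $l\le L$ and replace $\mathbf R^{-1}$ by
$$\mathbf F=(\log N)^{-1}\sum_{k<L}(\mathrm{Id}-\mathbf R/\log N)^k.$$
At the true $P$, both $\|\mathrm{Id}-\mathbf R/\log N\|^{L-1}$ and the tail of (23) decrease faster than any power of $N$. The value and first derivative of $\mathcal U_g$ thus change by $O(1/N)$.

The new functional is a polynomial of degree at most $L^2+2$ in the two case distributions. Let $U_g^\circ$ be its two-sample U-statistic, which replaces each product of integrals by an average over distinct subjects.

At the true $P$, $\mathbf F$ is bounded, and its $k$th derivative in point-mass directions is at most $L^{O(k)}h^{-dk}$. In a term of (23), $k$ derivatives can be assigned to the factors in at most $(2L+1)^k$ ways. If $r$ of the factors $\mathbf D$ are differentiated, the ordered integral over the others contributes $O(1)^{l-r}/(l-r)!$, which is summable in $l$. So the $k$th derivative of the truncated $\mathcal G_j$ is at most $L^{O(k)}h^{-dk}$. It vanishes unless all $k$ points lie in cube $j$.

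For $k\ge2$, the $k$th derivative of the truncated $\mathcal U_g$ is therefore a sum of two kinds of terms:

- one term bounded by $L^{O(k)}h^{-d(k-1)}$, which requires all $k$ points to share a cube;
- $k$ terms bounded by $L^{O(k)}h^{-d(k-2)}$, each of which requires $k-1$ points to share a cube.

Its second moment under $P^{\otimes k}$ is at most $L^{O(k)}h^{-d(k-1)}$.

In the Hoeffding decomposition of $U_g^\circ$, the term for a set of $k$ subjects is this derivative, centered in each argument, times a factor at most $(2/N)^k$. The factor is $1/N$ when $k=1$. These terms are orthogonal, and centering does not increase second moments. The terms of order $k\ge2$ thus have total variance at most
$$N^{-1}\sum_{k\ge2}L^{O(k)}(Nh^d)^{1-k}\le N^{-1-\epsilon+o(1)}.$$
Together with the value and first derivative found above, this proves (22).

### S3.2 Lower bounds

We use the local asymptotic minimax theorem [17, Theorem 3.11.5] in the following form. Suppose that experiments indexed by $z\in\mathbb R$ have log-likelihood ratios $zG_N-z^2J/2+o_p(1)$ under $z=0$, with $G_N\to N(0,J)$ and $J>0$. Then for estimating $kz$, the supremum over finite sets of $z$ of the lower limit of the maximal risk is at least $\int\mathcal L\,dN(0,k^2/J)$.

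Restrict (11) to directions in which $\dot\lambda$ is a polynomial in $x$ with coefficients bounded in $t$. These are dense, so (12) still holds. The corresponding paths stay in $\mathcal P_\eta$ for small $\varepsilon$. This proves the lower bound for $s_1+s_2>d/2$.

Now let $s_1+s_2<d/2$. Let $\dot\ell_\tau$ and $\Xi_\tau$ be the quantities (11) for the shortened data. Then
$$\sup\,(c^T\dot\beta)^2/P\dot\ell_\tau^2\ge c^TV_\tau c.\tag{24}$$
For $\tau>0$ this follows from (12). For $\tau=0$, take
$$\dot\theta=\mathcal I_0^{-1}\tilde c,\qquad \dot Q=(1-p)\tilde x^T\dot\theta,\qquad \dot H=0,\qquad \dot\lambda=m\dot Q(x)1(t\le1/m).$$
As $m\to\infty$, $\dot\ell_0$ converges in $L_2$ to $(I_0+I_1)(I_1-p)\tilde X^T\dot\theta$, which gives (24). These directions leave $H$ unchanged, so they also apply when stationarity is known.

Fix one of the directions used in (24). In it, $\dot\lambda$ is smooth in $x$, uniformly in $t$. We construct mixtures over $\mathcal P_\eta$ whose information is $(1+\eta)P\dot\ell_\tau^2$.

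*Extra censoring.* For each case who is alive at $A+\tau<\xi$, toss a coin with success probability $\pi(X,A)$, and censor the case at that time if the toss fails. This multiplies $K$ by $\pi$ for $t>a+\tau$. We reveal the coin, which can only reduce the risk.

Put $\pi_0=1-\eta/2$. Let $\Upsilon=(\text{coin}-\pi_0)/(1-\pi_0)$ if a coin is tossed, and $\Upsilon=0$ otherwise. Put $\dot\Lambda(x,a)=\int_0^{\min(a+\tau,\xi)}\dot\lambda(t,x)\,dt$.

When a coin is tossed, $\Xi_\tau=-\dot\Lambda$. Also $\Xi=\Xi_\tau$ unless a toss succeeds, and then $\Upsilon=1$. Hence $\Xi\Upsilon=-\dot\Lambda\Upsilon+\Xi-\Xi_\tau$, that is,
$$\dot\ell-\dot\Lambda\Upsilon-\Xi\Upsilon=\dot\ell_\tau.\tag{25}$$

*The mixtures.* Choose $\iota>0$ with $(1+\iota)(s_1+s_2)<d/2$. Partition $[0,1]^d$ into cubes of side $h\asymp N^{-(1+\iota)/d}$, so that $\mu=Nh^d\to0$.

Let $\chi_j$ be a smooth function with values in $[0,1]$, supported inside cube $j$ and equal to one outside a boundary layer of width $h/\log N$. Choose it with $k$th derivatives $O\{(\log N/h)^k\}$. Put $\varepsilon_i=(h/\log N)^{s_i}/\log N$ for $i=1,2$. Then $\varepsilon_i\|\sum_j\pm\chi_j\|_{s_i}\to0$ and $N^{1/2}\varepsilon_1\varepsilon_2\to\infty$.

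For $\varepsilon=zN^{-1/2}$, move $\theta$, $Q$ and $H$ along their paths. On cube $j$ take the hazard and the coin probability to be
$$\lambda+(\varepsilon+\varepsilon_1\sigma_j\chi_j)\dot\lambda,\qquad \pi=\pi_0(1+\varepsilon_2\sigma_j'\chi_j-\varepsilon\dot\Lambda).$$
The pairs of signs $(\sigma_j,\sigma_j')$ are independent across cubes, with probabilities $(1+\varrho\sigma_j\sigma'_j)/4$, where $\varrho=-\varepsilon/(\varepsilon_1\varepsilon_2)\to0$. For large $N$, all these distributions belong to $\mathcal P_\eta$ and have log-odds ratios $\beta+\varepsilon\dot\beta$.

Replace the sample by a Poisson process whose intensity is $(1+\eta)N$ times the unnormalized measure of $O$. With probability tending to one, uniformly in the signs, it contains at least $n_g$ subjects from each group. As the loss is bounded, it suffices to prove the lower bound for this experiment. In it, the cubes are independent.

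*The likelihood ratio.* Let cube $j$ contain $\nu_j$ subjects, so that $\Pr(\nu_j=m)\le\{O(\mu)\}^m/m!$. Given the signs, its log-likelihood ratio for $z$ against $0$ is, uniformly,
$$\ell_j=\varepsilon\sum_{i\in j}\{(\dot\ell-\dot\Lambda\Upsilon)(O_i)+o(1)\}+O(\varepsilon\mu).$$

At $z=0$ the likelihood is a function of $\sigma_j$ times a function of $\sigma'_j$, so the two signs are independent given the data. Let $E_j$ denote this posterior expectation. The posterior mean of a sign is the hyperbolic tangent of half its log-likelihood ratio. Therefore
$$|E_j\sigma_j|\lesssim\varepsilon_1(\nu_j+\mu),\qquad |E_j\sigma_j'|\lesssim\varepsilon_2\nu_j.$$
When $\nu_j=1$, $E_j\sigma_j=\varepsilon_1\{\chi_j\Xi+o(1)\}$ and $E_j\sigma_j'=\varepsilon_2\chi_j\Upsilon$.

The likelihood ratio of the mixtures on cube $j$ is $1+T_j=E_j\{(1+\varrho\sigma_j\sigma_j')e^{\ell_j}\}$. Thus
$$T_j=E_j\{(1+\varrho\sigma_j\sigma'_j)(e^{\ell_j}-1)\}+\varrho\,E_j\sigma_j\,E_j\sigma_j'.$$
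If $\nu_j=0$, then $|T_j|\lesssim|\varepsilon|\mu$. In all cases $|T_j|\lesssim|\varepsilon|e^{\nu_j}$. If $\nu_j=1$, then (25) gives
$$T_j=\varepsilon\{\dot\ell_\tau+(1-\chi_j^2)\Xi\Upsilon+o(1)\}.$$
There are $N/\mu$ cubes, and the boundary layers have vanishing total volume. So under $z=0$,
$$\sum_jE\{T_j-\varepsilon1(\nu_j=1)\dot\ell_\tau\}^2\lesssim\varepsilon^2\frac N\mu\{\mu^2+o(\mu)\}\to0.$$

The $T_j$ are independent with mean zero, and $\dot\ell_\tau$ is bounded. Let $G_N$ be the centered version of $N^{-1/2}\sum_j1(\nu_j=1)\dot\ell_\tau$, and put $J=(1+\eta)P\dot\ell_\tau^2$. The coins do not affect the shortened data, so $G_N\to N(0,J)$. Moreover,
$$\sum_jT_j=zG_N+o_p(1),\qquad \sum_jT_j^2=z^2J+o_p(1),\qquad \max_j|T_j|=o_p(1).$$
Hence $\sum_j\log(1+T_j)=zG_N-z^2J/2+o_p(1)$.

The maximal risk over $\mathcal P_\eta$ is at least the risk under any of these mixtures. The minimax theorem therefore gives
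$$\liminf_N\mathcal R_N(\eta)\ge\int\mathcal L\,dN\big(0,(c^T\dot\beta)^2/J\big).$$
Taking the supremum in (24) and letting $\eta\downarrow0$ completes the proof. ∎
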